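# How Much (and for How Long) Can Local SGD Outpace SGD on Normalized Nets?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Local SGD, $K$ workers take SGD steps separately and average their parameters from time to time. Near a manifold of minimizers, this can make the drift toward flat minima $K$ times faster than for SGD with the same total batch size (Gu et al., 2023; 2024). A stronger drift was also expected for networks trained with normalization and weight decay. This paper determines how much of the advantage survives, for scale-invariant losses whose gradient noise is normal to the manifold, as label noise is. We prove (i) an exactly attained speed limit for all synchronization rules, including adaptive ones, in which $K$ contributes at most an additive $O(\log K)$; (ii) that with long synchronization periods, Local SGD retraces the path of SGD with a lead of at most $\frac{\log K}{4\eta\lambda}$ steps, where $\eta$ is the learning rate and $\lambda$ the weight decay; and (iii) that under label noise, tuning the period multiplies the drift along directions of decreasing Hessian by a factor between $1/K$ and $\Theta(\min\{K,\sqrt m\})$, where $m$ is the rank of the Hessian. Both ends of this range are tight for the decay exponent of the test loss in a matrix sensing problem. In particular, adding local steps can make the test loss decay almost $K$ times more slowly.

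## 1 Introduction

Parallel SGD splits a batch of $B$ samples among $K$ workers and averages their gradients at every step. Local SGD instead averages the workers' parameters once every $H$ steps. It was designed to save communication, but Lin et al. (2020) found that it can also improve test accuracy.

Gu et al. (2023) explained this through the dynamics near a manifold of minimizers. There, gradient noise produces a slow drift along the manifold, which under label noise reduces sharpness (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022a). Their *Slow SDE* shows that local steps strengthen this drift, by a factor that tends to $K$ as $\eta H\to\infty$. The Quadratic Synchronization Rule of Gu et al. (2024) takes $H\propto\eta^{-2}$ in order to obtain the full factor.

The main experiments in both papers use normalization layers and weight decay, which their theorems do not cover. Gu et al. (2023, Section 5) point this out and conjecture that local steps strengthen the drift in that setting too. We ask: *With normalization and weight decay, how much faster than SGD can Local SGD be? For how long does the advantage last?*

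**Our Contributions.** We study scale-invariant losses with noise normal to the manifold, in the limit $\eta\lambda\to0$. Step $n$ corresponds to time $t=n\eta\lambda$.

1. Section 3.2 proves a speed limit. Under any synchronization rule, a scale-invariant observable $f$, such as the test loss, changes by at most
$$\tfrac{\Lambda_f}{8}\log\big(1+K\beta(e^{4t}-1)\big)+o(1),$$
where $\Lambda_f$ and $\beta$ are explicit and depend on neither $K$ nor the rule. An example attains equality. In that example, halving the training time $t$ of SGD requires $K\ge e^{2t}+1$ workers.

2. Section 3.3 shows that, for every loss in our class, Local SGD with $\eta H\to\infty$ represents at time $t$ the function that SGD represents at time $\frac14\log(1+K(e^{4t}-1))$. The $K$-fold speed-up is therefore transient. Multiplying the weight decay by $K$ makes it permanent.

3. Section 4 shows that periods of order $1/\eta$ can have a lasting effect of either sign, and finds its range. The conjectured strengthening holds at a fixed parameter norm, but it can be reversed once the norm has adjusted.

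4. The examples in Section 4 separate Local SGD from SGD directly in test loss, in both directions.

## 2 When Can Local Steps Strengthen the Drift?

### 2.1 Two Views in Earlier Work

**Longer periods should be better.** Without weight decay, the extra drift of Local SGD grows with $\eta H$. Gu et al. (2024) accordingly predict that $H\propto\eta^{-2}$ generalizes better than $H\propto\eta^{-1}$, which in turn beats SGD. Gu et al. (2023) attribute the drop in accuracy at very large $H$ to a failure of the SDE approximation.

**The benefit may not last.** On ImageNet, Ortiz et al. (2021) found that switching to Local SGD helps only in the short term. Gu et al. (2023) suggested that the cause was keeping $H$ fixed while the learning rate decayed.

### 2.2 Key Factor: The Parameter Norm

The following informal calculation motivates our results. For a scale-invariant loss, a stochastic gradient $g$ is orthogonal to $\theta$, so one step gives
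$$\|\theta^+\|^2=(1-\eta\lambda)^2\|\theta\|^2+\eta^2\|g\|^2. \tag{1}$$
The norm settles where noise balances weight decay (van Laarhoven, 2017; Li et al., 2020). At that point the square of the effective learning rate $\eta/\|\theta\|^2$ is proportional to $\eta\lambda B$. The drift per step is proportional to this square divided by $B$, so the batch size cancels. One may then suspect that the smaller local batches of Local SGD gain nothing in the long run.

This calculation ignores averaging, which shrinks the norm. A rule that averages at well-chosen moments might keep the extra drift while undoing the growth of the norm. The next section bounds what any such rule can achieve.

## 3 Theoretical Analysis of Local SGD: The Speed Limit

**Notations.** Let $\ell(\theta;\xi)$ be the loss on sample $\xi$. Put $\mathcal L=\mathbb E_\xi\,\ell$, $A=\nabla^2\mathcal L$ and $\Sigma=\mathrm{Cov}_\xi(\nabla\ell)$. We write $\partial_vA$ for the derivative of $A$ along $v$. For a matrix $Q$, the vector $\nabla^3\mathcal L[Q]$ is defined by $\langle v,\nabla^3\mathcal L[Q]\rangle=\langle\partial_vA,Q\rangle$.

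**Local SGD.** All workers start at $\theta_0$. At step $n$, worker $k$ computes the average gradient $g_{k,n}$ of $B/K$ fresh independent samples at $\theta_{k,n}$. Given a set $\mathcal S\ni0$ of synchronization times, the update is
$$\tilde\theta_{k,n+1}=(1-\eta\lambda)\theta_{k,n}-\eta g_{k,n},\qquad 
\theta_{k,n+1}=\begin{cases}\frac1K\sum_l\tilde\theta_{l,n+1}&\text{if }n+1\in\mathcal S,\\ \tilde\theta_{k,n+1}&\text{otherwise.}\end{cases}$$
The output is $\bar\theta_n=\frac1K\sum_k\theta_{k,n}$.

Let $\mathcal F_n$ be generated by the samples of steps $0,\dots,n-1$ and an independent random seed. A *synchronization rule* is any choice of $\mathcal S$ with $\{n\in\mathcal S\}\in\mathcal F_n$. It may thus inspect all the workers, or even their test losses. A rule is *oblivious* if $\mathcal S$ is deterministic, and *periodic* if $\mathcal S$ consists of the multiples of some $H$. Parallel SGD is the case $H=1$.

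### 3.1 Difficulty of Handling Arbitrary Synchronization Rules

Existing analyses fix $H=\alpha/\eta$ or $H=(\alpha/\eta)^2$ and compute the moments of a round. Under an adaptive rule, the length of a round is correlated with its noise, and one run can mix rounds of length $1$ with rounds of length $\eta^{-2}$. We therefore need an estimate that holds along individual trajectories. Its error in each round must also be proportional to the length of that round, since there can be $\eta^{-2}$ rounds.

### 3.2 Dynamics near the Minimizer Manifold

**Assumption 3.1.** Each $\ell(\cdot;\xi)$ is smooth on $\mathbb R^d\setminus\{0\}$ and satisfies $\ell(c\theta;\xi)=\ell(\theta;\xi)$ for $c>0$. Its derivatives of each order are bounded on the unit sphere, uniformly in $\xi$.

**Assumption 3.2.** $\Gamma_1$ is a compact smooth submanifold of the unit sphere, without boundary. The cone $\Gamma=\{ru:r>0,\ u\in\Gamma_1\}$ has codimension $m\ge1$ and consists of local minimizers of $\mathcal L$ at which $A$ has rank $m$.

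Let $P(\zeta)$ be the orthogonal projection onto the tangent space $T_\zeta\Gamma=\ker A(\zeta)$, and let $P^\perp=I-P$.

**Assumption 3.3.** The noise is normal to $\Gamma$: $P(\zeta)\nabla\ell(\zeta;\xi)=0$ for all $\zeta\in\Gamma$ and all $\xi$.

The last assumption holds whenever the model's outputs on the training inputs are constant along $\Gamma$. It includes the label noise setting of Gu et al. (2023), in which $\Sigma=A$ on $\Gamma$.

The substitution $(\theta,\eta,\lambda)\mapsto(c\theta,c^2\eta,\lambda/c^2)$ only rescales the trajectory. **We therefore set $\lambda=\eta$**, so that $t=n\eta^2$. We fix $K$, $B$, a horizon $T$, and a starting point $\theta_0\in\Gamma$ of norm $r_0$, and let $\eta\to0$. In the original variables, this means $\eta\lambda\to0$ with $r_0^4=\lambda\|\theta_0\|^4/\eta$ fixed. A norm that has equilibrated as in Section 2.2 has this scaling, also after a decay of the learning rate by a constant factor.

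The notation $\tilde O$ hides powers of $\log\frac1\eta$ and constants that depend on neither $\eta$ nor the rule. An event holds *with high probability* (w.h.p.) if it fails with probability $O(\eta^c)$ for every $c$.

**Definition 3.1 (Slow ODE).** For $\zeta\in\Gamma$ and $a\in[0,\infty]$, let
$$V(\zeta;Q)=-\zeta-\tfrac12P(\zeta)\nabla^3\mathcal L(\zeta)[Q],$$
$$M(\zeta;a)=\frac1B\int_0^\infty\big(1+(K-1)\mathbf 1_{s<a}\big)\,e^{-sA(\zeta)}\Sigma(\zeta)e^{-sA(\zeta)}\,ds .$$
For an oblivious rule, let $a_n=\eta\,(n-\max\{s\in\mathcal S:s\le n\})$. Its Slow ODE is
$$\dot\zeta=V\big(\zeta;M(\zeta;a_{\lfloor t/\eta^2\rfloor})\big),\qquad\zeta(0)=\theta_0. \tag{2}$$
Let $\bar M(\zeta;\alpha)=\frac1\alpha\int_0^\alpha M(\zeta;a)\,da$, extended by continuity to $\alpha\in\{0,\infty\}$. We write $\zeta^\alpha$ for the solution of $\dot\zeta=V(\zeta;\bar M(\zeta;\alpha))$ from $\theta_0$.

In an eigenbasis of $A(\zeta)$ on the normal space, with eigenvalues $\mu_i$,
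$$\bar M_{ij}=\frac{1+(K-1)\psi(\alpha(\mu_i+\mu_j))}{B(\mu_i+\mu_j)}\,\Sigma_{ij},\qquad\psi(x)=\int_0^1(1-e^{-sx})\,ds .$$
So $\zeta^\alpha$ follows the drift of Gu et al. (2023) together with the weight decay term $-\zeta$.

**Theorem 3.1.** *Let Assumptions 3.1 to 3.3 hold.*

*(a) For every oblivious rule, w.h.p. $\max_{n\le T/\eta^2}\|\bar\theta_n-\zeta(n\eta^2)\|=\tilde O(\sqrt\eta)$, where $\zeta$ solves (2).*

*(b) For periodic rules with $\eta H\to\alpha\in[0,\infty]$, $\max_{n\le T/\eta^2}\|\bar\theta_n-\zeta^\alpha(n\eta^2)\|\to0$ in probability.*

Parallel SGD has $\alpha=0$, and the quadratic rule has $\alpha=\infty$.

To state the main theorem, let $f$ be a scale-invariant function that is smooth near $\Gamma$. Put $v_f(u)=P(u)\nabla f(u)$ and
$$\Lambda_f=\max_{u\in\Gamma_1}\ \max_{0\ne x\perp T_u\Gamma}\frac{|x^\top\partial_{v_f(u)}A(u)\,x|}{x^\top A(u)\,x},\qquad\beta=\frac{\max_{u\in\Gamma_1}\operatorname{tr}\Sigma(u)}{2Br_0^4}.$$
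Thus $\Lambda_f$ is the largest relative rate of change of the curvature along the gradient of $f$.

**Theorem 3.2 (Speed limit).** *(a) Let Assumptions 3.1 to 3.3 hold. For every synchronization rule, w.h.p. for all $t=n\eta^2\le T$,*
$$|f(\bar\theta_n)-f(\theta_0)|\le\frac{\Lambda_f}{8}\log\big(1+K\beta(e^{4t}-1)\big)+\tilde O(\sqrt\eta). \tag{3}$$

*(b) For all $K,B,T,r_0$, there are a loss on $\mathbb R^3$ satisfying the assumptions, a starting point of norm $r_0$, and an $f$ with $\Lambda_f=1$ with the following property. Periodic rules with $\eta H\to\infty$ attain (3) up to $o(1)$ for all $t\le T$, and parallel SGD attains it with $K$ replaced by $1$.*

The main term of (3) is at most $\frac{\Lambda_f}{2}\big(t+\frac14\log\max\{1,K\beta\}\big)$, whose slope does not involve $K$. Take $\beta=1$ in part (b). To achieve by time $t'$ the progress that SGD makes by time $t$, any rule then needs
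$$K\ge\frac{e^{4t}-1}{e^{4t'}-1}.$$
For $t'=t/2$ this reads $K\ge e^{2t}+1$.

**Technical Contribution.** We show that under any rule the iterate moves with velocity $V(\cdot\,;Q_n)$, where $Q_n$ is the rescaled second moment of the workers' displacements from $\Gamma$. The rule can influence $Q_n$ in complicated ways, but $Q_n$ is always positive semidefinite, and this bounds the motion by the growth of the norm. To obtain this description, we track the workers through the nearest-point projection onto $\Gamma$. Earlier analyses track the gradient flow projection. The nearest-point projection is constant on flat normal fibres, so averaging changes it very little.

### 3.3 Interpretation of the Speed Limit

#### 3.3.1 The Fluctuations That Cause Drift Also Increase the Norm

**Lemma 3.1.** *Let $\zeta=ru$ with $u\in\Gamma_1$, and let $v\in T_u\Gamma_1$. Then*
$$\frac{\langle u,V(\zeta;Q)\rangle}{r}=-1+\frac{\langle A(u),Q\rangle}{r^4},\qquad\frac{\langle v,V(\zeta;Q)\rangle}{r}=-\frac{\langle\partial_vA(u),Q\rangle}{2r^4}.$$

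*Proof.* Both $u$ and $v$ are tangent to $\Gamma$, and $u\perp v$. By homogeneity, $\nabla^3\mathcal L(ru)=r^{-3}\nabla^3\mathcal L(u)$ and $\partial_uA(u)=-2A(u)$. ∎

Along a solution $\zeta=ru$ of $\dot\zeta=V(\zeta;Q)$, define $\tau=t+\log(r/r_0)$. The lemma gives
$$\frac{d}{dt}r^4=-4r^4+4\langle A(u),Q\rangle,\qquad\dot\tau=\frac{\langle A(u),Q\rangle}{r^4},\qquad\Big\langle v,\frac{du}{d\tau}\Big\rangle=-\frac{\langle\partial_vA(u),Q\rangle}{2\langle A(u),Q\rangle}. \tag{4}$$
The last expression, valid when $\dot\tau>0$, does not change if $Q$ is multiplied by a constant. Moreover, $\tau-t$ is bounded as long as the norm is bounded above and below. Hence the long-run speed depends only on the shape of $Q$, and the size of $Q$ causes only a bounded shift in time.

#### 3.3.2 Long Periods Give a Bounded Lead

Long periods multiply $Q$ by $K$ and leave its shape unchanged. Write $u^\alpha=\zeta^\alpha/\|\zeta^\alpha\|$.

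**Theorem 3.3.** *Under Assumptions 3.1 to 3.3, for all $t\ge0$,*
$$u^\infty(t)=u^0(t_K),\qquad t_K=\tfrac14\log\big(1+K(e^{4t}-1)\big)\le t+\tfrac14\log K .$$
*If Local SGD with $\eta H\to\infty$ is instead run with $K$ times the weight decay, its direction at step $\lfloor t/\eta^2\rfloor$ converges in probability to $u^0(Kt)$.*

For $t\ll1/K$ we have $t_K\approx Kt$, which is the known $K$-fold speed-up. For large $t$, what remains is a lead of $\frac{\log K}{4\eta\lambda}$ steps.

## 4 The Effect of the Number of Local Steps on Generalization

Periods of order $1/\eta$ change the shape of $Q$, so their effect can last. To quantify it, assume label noise, that is, $\Sigma=A$ on $\Gamma$.

Let $A(u)$ have nonzero eigenvalues $\mu_1\ge\dots\ge\mu_m$, with orthonormal eigenvectors $v_i$. Both $M(ru;a)$ and $\bar M(ru;\alpha)$ then equal $\frac1{2B}\sum_iw(\mu_i)v_iv_i^\top$, where respectively
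$$w(\mu)=1+(K-1)(1-e^{-2a\mu/r^2})\quad\text{or}\quad w(\mu)=1+(K-1)\psi(2\alpha\mu/r^2). \tag{5}$$
If $a$ or $\alpha$ is infinite, then $w\equiv K$. Parallel SGD has $w\equiv1$.

Consider a direction $v\in T_u\Gamma_1$ along which the Hessian increases, in the sense that the numbers $d_i=v_i^\top\partial_vA(u)v_i$ are nonnegative and not all zero. By (4), the velocity along $-v$ per unit of $\tau$ is that of SGD multiplied by
$$G=\frac{\sum_iw(\mu_i)d_i}{\sum_id_i}\cdot\frac{\sum_i\mu_i}{\sum_iw(\mu_i)\mu_i}. \tag{6}$$
The first factor lies in $[1,K]$ and is the strengthening found by Gu et al. (2023). The second lies in $[1/K,1]$ and comes from the growth of the norm.

**Theorem 4.1.** *For every $w$ of the form (5),*
$$\frac1K\le G\le G^*:=\frac{K(1+\sqrt m)}{2K+\sqrt m-1}\le\min\Big\{K,\frac{1+\sqrt m}{2}\Big\}.$$

**Example: Matrix Sensing with Weight Normalization.** Let $e_\star,e_\circ,e_1,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+2}$. The model is $F(\theta;X)=\theta^\top X\theta/\|\theta\|^2$, and the teacher is $e_\star$. Fix numbers $\kappa_i>0$ and $\gamma_i\ge0$, with the $\gamma_i$ not all zero. The $2m$ training inputs are
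$$\sqrt{2m\kappa_i}\;e_ie_\star^\top\quad\text{and}\quad\sqrt{2m(\kappa_i+\gamma_i)}\;e_ie_\circ^\top,\qquad i=1,\dots,m.$$
The teacher labels all of them $0$. We sample them uniformly, add a fresh uniform $\pm1$ to the label, and use half the squared error. With $u=\theta/\|\theta\|$,
$$\mathcal L(\theta)=\tfrac12+\tfrac12\sum_iu_i^2\big(\kappa_iu_\star^2+(\kappa_i+\gamma_i)u_\circ^2\big).$$

The circle $\Gamma_1=\{\cos\varphi\,e_\star+\sin\varphi\,e_\circ\}$ satisfies our assumptions. On it,
$$\Sigma=A=\sum_i(\kappa_i+\gamma_i\sin^2\varphi)\,e_ie_i^\top .$$
The test loss is $\mathcal R(\theta)=\mathbb E_X(F(\theta;X)-F(e_\star;X))^2$, where $X$ has independent standard Gaussian entries. It equals $2\sin^2\varphi$ on $\Gamma$, so flatter minimizers generalize better. We start at an angle $\varphi_0\in(0,\pi/2)$ and put
$$\rho=\frac{2\sum_i\gamma_i}{\sum_i\kappa_i},\qquad\rho_{\max}=2\max_i\frac{\gamma_i}{\kappa_i}.$$

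**Theorem 4.2.** *In this example the following hold.*

*(a) There is a constant $C$, independent of $T$ and of the rule, such that for small $\eta$, w.h.p. for all $t=n\eta^2\le T$, every rule has $\mathcal R(\bar\theta_n)\ge C^{-1}e^{-\rho_{\max}t}$, and every oblivious rule has*
$$C^{-1}e^{-G^*\rho t}\le\mathcal R(\bar\theta_n)\le Ce^{-\rho t/K}.$$

*(b) The exponent $\rho(\alpha)=-\lim_{t\to\infty}\frac1t\log\mathcal R(\zeta^\alpha(t))$ exists for all $\alpha\in[0,\infty]$, and $\rho(0)=\rho(\infty)=\rho$.*

*(c) For all $K,m\ge2$ and $\delta>0$, some instance and some $\alpha\in(0,\infty)$ have $\rho(\alpha)\le(1+\delta)\rho/K$.*

*(d) For all $K,m\ge2$, some instance and some $\alpha\in(0,\infty)$ have $\rho(\alpha)\ge G^*\rho/3$. The constant $3$ can be replaced by $1+o(1)$ when one of $K$ and $m$ is fixed and the other tends to infinity.*

In (c), the sharpest direction has constant curvature along $\Gamma_1$. Local steps amplify the noise in that direction and almost nowhere else. This increases the norm without adding drift. In (d), the sharpest direction is the only one that produces drift, and amplifying it helps.

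Thus $H\propto\eta^{-1}$ can have a worse exponent than SGD, and it can have a better exponent than the quadratic rule. Part (d) also shows that the best $\alpha$ can be finite in the limit $\eta\to0$, where approximation error plays no role.

## 5 Discussion

**Connection to the short-term benefit.** The post-local budgets of Gu et al. (2023) are 250 epochs on CIFAR-10 with $K=32$ and 50 epochs on ImageNet with $K=256$. At their default hyperparameters, these correspond to $t\approx0.5$ and $t\approx0.12$. Both are smaller than the respective values of $\frac14\log K$, which are $0.87$ and $1.39$. A bounded lead would be clearly visible on such horizons, and it would also fit the observations of Ortiz et al. (2021). The comparison is only suggestive. Those networks do not satisfy our assumptions exactly, and Gu et al. (2023) also report gains in longer runs.

**Tuning weight decay with the number of workers.** Theorem 3.3 suggests scaling $\lambda$ with $K$ when periods are long. A larger $\lambda$ also accelerates SGD, but by (1) it raises the equilibrium effective learning rate by a factor $\sqrt K$. Local SGD obtains the acceleration at the original effective learning rate.

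## 6 Conclusions

With normalization, weight decay and normal noise, the long-run drift of Local SGD has a bound that depends on neither the number of workers nor the synchronization rule. Long periods give a lead that is logarithmic in $K$. Under label noise, intermediate periods can help by a factor $\Theta(\min\{K,\sqrt m\})$ or hurt by a factor approaching $K$.

The main limitation is Assumption 3.3. Tangent noise adds a diffusion term, and local steps may have a lasting benefit through that term. We also keep $K$ fixed as $\eta\lambda\to0$, and we prove the bound $G^*$ only for oblivious rules.

## A Additional Related Works

**Normalization and weight decay.** Li et al. (2020) identified $\eta\lambda$ as the quantity that sets the speed of training, and Kosson et al. (2023) study the resulting equilibrium for several optimizers. Apart from Gu et al. (2023; 2024), the closest work is Li et al. (2022b). They derive the limiting diffusion of SGD with normalization and weight decay, using the method of Katzenberger (1991) and Li et al. (2022a). Our equation for $\zeta^0$ corresponds to their limit with normal noise. Lyu et al. (2022) derive a sharpness-reduction flow for full-batch gradient descent. These works do not analyze local steps.

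**Other analyses of Local SGD.** The lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022) concern optimization error on convex problems, whereas ours concerns motion among minimizers. Wang and Joshi (2019) propose adaptive synchronization. Agarwala (2026) shows that using several workers adds noise in a high-dimensional model of two-phase optimizers. Dimlioglu et al. (2026) relate disagreement between workers to sharp directions of the loss.

## B Proof Outline of Main Theorems

We first show that all workers stay within $\tilde O(\sqrt\eta)$ of $\Gamma$ (Lemma C.1). Next we show that they stay equally close to each other, and that in short rounds their disagreement is almost entirely normal to $\Gamma$ (Lemma C.2). These estimates give a formula for the motion under any rule (Lemma C.3). Theorem 3.2(a) follows by combining the formula with a bound on the norm. Theorem 3.1 follows by computing the average of $Q_n$. The remaining claims concern the Slow ODE and are proved in Appendix D.

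## C Proof Details of Main Theorems

### C.1 Additional Notations and the Working Zone

Put $N=\lfloor T/\eta^2\rfloor$ and $z_{k,n}=g_{k,n}-\nabla\mathcal L(\theta_{k,n})$. Let $G_0$ bound $\|\nabla\ell\|$ on the unit sphere, and set
$$r_-=\tfrac12r_0e^{-T},\qquad r_+^2=r_0^2+TG_0^2/r_-^2,\qquad\Gamma'=\{\zeta\in\Gamma:r_-/2\le\|\zeta\|\le2r_+\}.$$

On a fixed small neighborhood of the compact set $\Gamma'$, we use two smooth maps with bounded derivatives.

- The nearest-point projection $\pi$ onto $\Gamma$. It is constant along the affine normal spaces of $\Gamma$, and $\nabla\operatorname{dist}(\theta,\Gamma)^2=2(\theta-\pi(\theta))$.
- The limit $\Phi(\theta)$ of gradient flow started at $\theta$. It satisfies $\partial\Phi\,\nabla\mathcal L=0$.

On $\Gamma$, both maps are the identity and have Jacobian $P$. For $\pi$ these facts are the tubular neighborhood theorem. For $\Phi$ they are known local consequences of Assumption 3.2 (Falconer, 1983; Li et al., 2022a; Gu et al., 2023). Expanding $\pi$ at $p\in\Gamma'$ gives
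$$\theta-\pi(\theta)=P^\perp(p)(\theta-p)+O(\|\theta-p\|^2). \tag{7}$$

Let $\nu$ be the minimum of $N$ and the first $n$ at which one of the following fails:
$$\min_k\|\theta_{k,n}\|\ge r_-,\qquad\operatorname{dist}(\bar\theta_n,\Gamma)\le\eta^{1/4},\qquad\max_k\|\theta_{k,n}-\bar\theta_n\|\le\eta^{1/4}. \tag{8}$$
Averaging does not increase the largest norm, so by (1) all norms are at most $r_+$ up to time $\nu$. Each local step before $\nu$ has length $O(\eta)$. Hence for $n<\nu$, all the points $\theta_{k,n}$, $\tilde\theta_{k,n+1}$ and $\theta_{k,n+1}$ lie in one ball of radius $O(\eta^{1/4})$ centered on $\Gamma'$. This justifies the Taylor expansions below. We put $p_n=\pi(\bar\theta_n)$ for $n\le\nu$, and $p_n=\theta_0$ afterwards.

We use Azuma's inequality in the following form. A sum of $h$ martingale differences of norm at most $c$ is $\tilde O(c\sqrt h)$ w.h.p. If the bound on a term holds only on an event determined by the past, we multiply the term by the indicator of that event. A union bound makes such estimates simultaneous over all workers and all deterministic time intervals. They therefore also apply to intervals chosen by an adaptive rule.

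### C.2 Workers Stay Close to the Manifold and to Each Other

**Lemma C.1.** *W.h.p., the points $\bar\theta_n$, $\theta_{k,n}$ and $\tilde\theta_{k,n}$ are within $\tilde O(\sqrt\eta)$ of $\Gamma$ for all $n\le\nu$.*

*Proof.* Let $s$ be deterministic and let $\sigma\in[s,N]$ be a stopping time. Suppose that an adapted sequence $y_j$ lies within $O(\eta^{1/4})$ of $\Gamma'$ for $s\le j<\sigma$, and for these $j$ satisfies
$$y_{j+1}=y_j-\eta\nabla\mathcal L(y_j)-\eta z_j+O(\eta^{3/2}),\qquad\mathbb E[z_j\mid\mathcal F_j]=0,\qquad\|z_j\|\le Z.$$
Put $x_j=y_j-\pi(y_j)$ and $D_j=\|x_j\|^2$. Since $A$ is positive definite on normal spaces, $\langle x_j,\nabla\mathcal L(y_j)\rangle\ge c_0D_j$ for a constant $c_0>0$. We expand $\operatorname{dist}^2$ and use $O(\eta^{3/2})\|x_j\|\le c_0\eta D_j+O(\eta^2)$ to get
$$D_{j+1}\le(1-c_0\eta)D_j-2\eta\langle x_j,z_j\rangle+O(\eta^2).$$

Let $c=c_0/(4Z^2)$ and $Y_j=\mathbf 1_{j\le\sigma}\exp(cD_j/\eta)$. Hoeffding's lemma gives
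$$\mathbb E[Y_{j+1}\mid\mathcal F_j]\le e^{O(\eta)}\,Y_j^{1-c_0\eta/2}.$$
By Jensen's inequality and induction, $\log\mathbb E[Y_j\mid\mathcal F_s]\le cD_s/\eta+O(1)$. Markov's inequality then shows that w.h.p.
$$D_j\le D_s+\eta\log^2\tfrac1\eta\qquad\text{for all }s\le j\le\sigma. \tag{9}$$

First apply (9) to $y_j=\bar\theta_j$, with $s=0$ and $\sigma=\nu$. This is allowed because averaging does not change $\bar\theta_j$, and because (8) gives $\frac1K\sum_k\nabla\mathcal L(\theta_{k,j})=\nabla\mathcal L(\bar\theta_j)+O(\eta^{1/2})$.

Then apply (9), for every $k$ and $s$, to $y_s=\theta_{k,s}$ and $y_j=\tilde\theta_{k,j}$ for $j>s$. Here we stop at $\nu$ or at the first synchronization after $s$, whichever comes first. For $s\in\mathcal S$ we have $y_s=\bar\theta_s$, which was bounded in the previous paragraph. ∎

**Lemma C.2.** *W.h.p. the following holds for all $1\le n\le\nu$. Let $s$ be the last element of $\mathcal S$ strictly before $n$, and put $h=n-s$ and $\delta_k=\tilde\theta_{k,n}-\bar\theta_n$. Then*
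$$\|\delta_k\|=\tilde O\big(\min\{\eta\sqrt h,\sqrt\eta\}\big),\qquad\|P(p_n)\delta_k\|=\tilde O(\eta^{3/2}\sqrt h).$$

*Proof.* By Lemma C.1, $\nabla\mathcal L(\theta_{k,j})=\tilde O(\sqrt\eta)$. Expanding $\Phi$ at $\theta=\theta_{k,j}$ and using $\partial\Phi\,\nabla\mathcal L=0$, we obtain
$$\Phi(\tilde\theta_{k,j+1})-\Phi(\theta)=\eta^2b(\theta)+\varepsilon_{k,j}+\tilde O(\eta^{5/2}),$$
where
$$b(\theta)=-\partial\Phi\,\theta+\tfrac K{2B}\partial^2\Phi[\Sigma],\qquad\varepsilon_{k,j}=-\eta\,\partial\Phi\,z_{k,j}+\tfrac{\eta^2}2\partial^2\Phi\big[z_{k,j}z_{k,j}^\top-\tfrac KB\Sigma\big].$$
The $\varepsilon_{k,j}$ are martingale differences. The map $\theta\mapsto\partial\Phi(\theta)\nabla\ell(\theta;\xi)$ is Lipschitz and vanishes on $\Gamma$ by Assumption 3.3. Hence $\|\varepsilon_{k,j}\|=O(\eta\operatorname{dist}(\theta,\Gamma)+\eta^2)=\tilde O(\eta^{3/2})$.

Fix two workers $k,l$. Put $E_s=0$ and $E_j=\|\Phi(\tilde\theta_{k,j})-\Phi(\tilde\theta_{l,j})\|$ for $s<j\le n$. By Lemma C.1,
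$$\|\tilde\theta_{k,j}-\tilde\theta_{l,j}\|\le E_j+\tilde O(\sqrt\eta).$$
The two workers agree at time $s$, and $b$ is Lipschitz. Azuma's inequality therefore gives
$$E_j\le O(\eta^2)\sum_{i=s}^{j-1}E_i+\tilde O(\eta^{3/2}\sqrt h+\eta^{5/2}h).$$
Since $h\le T/\eta^2$, Grönwall's inequality yields $E_n=\tilde O(\eta^{3/2}\sqrt h)$. In particular, $\|\delta_k\|=\tilde O(\sqrt\eta)$.

If $h\le1/\eta$, summing the updates directly gives
$$\|\tilde\theta_{k,n}-\bar\theta_s\|=\tilde O(\eta^{3/2}h+\eta\sqrt h)=\tilde O(\eta\sqrt h).$$
This completes the first bound.

On the segment between $\tilde\theta_{k,n}$ and $\tilde\theta_{l,n}$ we have $\partial\Phi=P(p_n)+\tilde O(\sqrt\eta)$. Therefore
$$\|P(p_n)(\tilde\theta_{k,n}-\tilde\theta_{l,n})\|\le E_n+\tilde O(\sqrt\eta\cdot\eta\sqrt h).$$
Averaging over $l$ proves the second bound. ∎

Together, the two lemmas give $\|\theta_{k,n}-p_n\|=\tilde O(\sqrt\eta)$ for all $n\le\nu$.

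### C.3 The Motion under an Arbitrary Rule

Define
$$x_{k,j}=P^\perp(p_j)(\theta_{k,j}-p_j),\qquad Q_j=\frac1{\eta K}\sum_kx_{k,j}x_{k,j}^\top .$$
The matrix $Q_j$ is positive semidefinite and supported on the normal space at $p_j$. W.h.p. it is $\tilde O(1)$ for all $j\le\nu$.

**Lemma C.3.** *W.h.p. $\nu=N$. For each fixed function $\phi$ that is smooth near $\Gamma$, w.h.p. for all $n\le N$,*
$$\phi(p_n)-\phi(p_0)=\eta^2\sum_{j<n}\langle\nabla\phi(p_j),V(p_j;Q_j)\rangle+\tilde O(\sqrt\eta). \tag{10}$$

*Proof.* We first prove (10) for $n\le\nu$, by following $\frac1K\sum_kW(\theta_{k,n})$ with $W=\phi\circ\pi$. Write $\theta=p+x$ with $p=\pi(\theta)$. The function $W$ is constant on the affine normal space through $p$. Hence $\nabla W(\theta)$ lies in $T_p\Gamma$, and the normal-normal block of $\nabla^2W(\theta)$ vanishes. The latter gives
$$|y^\top\nabla^2W(\theta)\,y|=O(\|P(p)y\|\,\|y\|)\qquad\text{for all }y. \tag{11}$$

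*Local steps.* Take $\theta=\theta_{k,j}$ and $y=-\eta^2\theta-\eta g_{k,j}$. Assumption 3.3 gives $P(p)g_{k,j}=O(\|x\|)$ and $P(p)z_{k,j}=O(\|x\|)$. By (11), the terms of order two and higher in $W(\theta+y)-W(\theta)$ are thus $\tilde O(\eta^{5/2})$.

For the first-order term, we use
$$\nabla\mathcal L(\theta)=A(p)x+\tfrac12\nabla^3\mathcal L(p)[xx^\top]+O(\|x\|^3),\qquad\nabla W(\theta)=P(p)\nabla\phi(p)+O(\|x\|).$$
The vector $A(p)x$ is normal, so it is exactly orthogonal to $\nabla W(\theta)$. It follows that
$$W(\tilde\theta_{k,j+1})-W(\theta_{k,j})=\eta^2\big\langle\nabla\phi(p),V(p;xx^\top/\eta)\big\rangle-\eta\langle\nabla W(\theta),z_{k,j}\rangle+\tilde O(\eta^{5/2}).$$
We have $p=p_j+\tilde O(\sqrt\eta)$, and $x=x_{k,j}+\tilde O(\eta)$ by (7). So we may replace $(p,x)$ by $(p_j,x_{k,j})$ within the same error. The middle term is a martingale difference of size $\tilde O(\eta^{3/2})$. Over at most $N$ steps, these terms and the errors both sum to $\tilde O(\sqrt\eta)$.

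*Averaging steps.* Suppose that a round of length $h$ ends at time $n$. We expand $W$ at $\bar\theta_n$. The linear term vanishes because $\sum_k\delta_k=0$. By (11) and Lemma C.2,
$$\Big|W(\bar\theta_n)-\frac1K\sum_kW(\tilde\theta_{k,n})\Big|=O\Big(\max_k\big(\|P(p_n)\delta_k\|\|\delta_k\|+\|\delta_k\|^3\big)\Big)=\tilde O(\eta^{5/2}h).$$
The lengths of the rounds sum to at most $N$, so all averaging steps together contribute $\tilde O(\sqrt\eta)$. Since $W(\theta_{k,n})=\phi(p_n)+\tilde O(\sqrt\eta)$, this proves (10) for $n\le\nu$.

*Removing the stopping time.* Take $\phi=\log\|\cdot\|$. By Lemma 3.1 and $Q_j\succeq0$, each summand in (10) is at least $-1$. Hence $\|p_\nu\|\ge(1-o(1))r_0e^{-T}$. All workers are within $\tilde O(\sqrt\eta)$ of $p_\nu$, so (8) still holds at time $\nu$. Therefore $\nu=N$. ∎

### C.4 Proof of Theorem 3.2(a)

Apply (10) to $\phi=\frac{\Lambda_f}2\log\|\cdot\|\pm f$. Write $p_j=ru$ with $u\in\Gamma_1$. By Lemma 3.1, the $j$-th summand equals
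$$-\frac{\Lambda_f}2+\frac1{2r^4}\big\langle\Lambda_fA(u)\mp\partial_{v_f(u)}A(u),\,Q_j\big\rangle .$$
This is at least $-\Lambda_f/2$ by the definition of $\Lambda_f$, because $Q_j$ is a sum of terms $xx^\top$ with $x$ normal. Hence
$$|f(p_n)-f(\theta_0)|\le\frac{\Lambda_f}2\Big(t+\log\frac{\|p_n\|}{r_0}\Big)+\tilde O(\sqrt\eta). \tag{12}$$

It remains to bound the norm. Squaring (1) gives
$$\|\tilde\theta_{k,n+1}\|^4=(1-4\eta^2)\|\theta_{k,n}\|^4+2\eta^2\|\theta_{k,n}\|^2\|g_{k,n}\|^2+O(\eta^4).$$
The product $\|\theta_{k,n}\|^2\|g_{k,n}\|^2$ is at most $G_0^2$. By homogeneity and Lemma C.1, its conditional mean is at most
$$\tfrac KB\max_{\Gamma_1}\operatorname{tr}\Sigma+\tilde O(\sqrt\eta)=2K\beta r_0^4+\tilde O(\sqrt\eta).$$
By convexity, averaging does not increase $\frac1K\sum_k\|\theta_{k,n}\|^4$. Solving the resulting linear recursion and applying Azuma's inequality, we get
$$\|p_n\|^4\le r_0^4\big(e^{-4t}+K\beta(1-e^{-4t})\big)+\tilde O(\sqrt\eta).$$
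Substituting this into (12) and using $f(\bar\theta_n)=f(p_n)+\tilde O(\sqrt\eta)$ proves (3). ∎

### C.5 Proof of Theorem 3.1

**The ODEs are well posed.** By Assumption 3.3, replacing $A$ with the positive definite matrix $A+P$ does not change the integral defining $M$. So $M(\cdot;a)$ is bounded and Lipschitz on compact subsets of $\Gamma$, uniformly in $a$. The field $V$ is tangent to $\Gamma$, and
$$0\le\langle A(u),M(ru;a)\rangle\le\tfrac K{2B}\operatorname{tr}\Sigma(u).$$
By (4), the solutions exist for all time. On $[0,T]$ they stay in a compact set that does not depend on the rule. The same holds for $\bar M$.

**Part (a).** We show that $Q_j$ can be replaced by $M(p_j;a_j)$ in (10). Let $J=\lceil\eta^{-1}\log^2\frac1\eta\rceil$. The terms with $j<J$ contribute $\tilde O(\eta)$. For $j\ge J$, put $i=j-J$, and evaluate $A$, $\Sigma$ and $P^\perp$ at the $\mathcal F_i$-measurable point $p_i$.

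*Linearization.* Applying (10) to the coordinate functions shows that $\|\theta_{k,n}-p_i\|=\tilde O(\sqrt\eta)$ for $i\le n\le j$. Let $y_{k,n}=P^\perp(\theta_{k,n}-p_i)$. Let $\hat z_{k,n}$ be the gradient at $p_i$ on the batch used by worker $k$ at step $n$. A local step maps $y_{k,n}$ to
$$(I-\eta A)y_{k,n}-\eta\hat z_{k,n}-\eta(P^\perp z_{k,n}-\hat z_{k,n})+\tilde O(\eta^2),$$
and a synchronization averages these vectors over $k$.

We unroll this recursion from $i$ to $j$. The initial value is damped by a factor $e^{-\Omega(\log^2(1/\eta))}$. The vectors $P^\perp z_{k,n}-\hat z_{k,n}$ are martingale differences of size $\tilde O(\sqrt\eta)$. Since the rule is oblivious, their coefficients are $\mathcal F_i$-measurable, so they contribute $\tilde O(\eta^{3/2}\sqrt J)=\tilde O(\eta)$. The remainders also contribute $\tilde O(\eta)$. Together with (7), this gives
$$x_{k,j}=\hat y_{k,j}+\tilde O(\eta),\qquad\hat y_{k,j}=-\eta\sum_{l=0}^{J-1}(I-\eta A)^l\,\hat z^{\,*}_{k,j-1-l}.$$
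Here $\hat z^{\,*}_{k,j-1-l}$ is worker $k$'s own $\hat z_{k,j-1-l}$ if $\eta l<a_j$, and the average over all workers otherwise.

Hence $Q_j=\hat Q_j+\tilde O(\sqrt\eta)$, where $\hat Q_j=\frac1{\eta K}\sum_k\hat y_{k,j}\hat y_{k,j}^\top$. Given $\mathcal F_i$, the $\hat z_{k,n}$ are independent and centered, with covariance $\frac KB\Sigma$. Therefore
$$\mathbb E[\hat Q_j\mid\mathcal F_i]=\frac\eta B\sum_{l<J}\big(1+(K-1)\mathbf 1_{\eta l<a_j}\big)(I-\eta A)^l\Sigma(I-\eta A)^l=M(p_i;a_j)+\tilde O(\eta).$$

*Concentration.* Let $X_j=P(p_{j-J})\nabla^3\mathcal L(p_{j-J})[\hat Q_j]$. This vector is $\mathcal F_j$-measurable and always $\tilde O(1/\eta)$. Conditionally on $\mathcal F_{j-J}$, it is $\tilde O(1)$ w.h.p. by Azuma's inequality. We may therefore truncate it at a polylogarithmic level. This leaves it unchanged w.h.p. and changes its conditional mean by $O(\eta)$.

Within each residue class of $j$ modulo $J$, the vectors $X_j-\mathbb E[X_j\mid\mathcal F_{j-J}]$ are martingale differences. Adding the $J$ classes, all partial sums are $\tilde O(\sqrt{NJ})=\tilde O(\eta^{-3/2})$ w.h.p. Since $p_{j-J}=p_j+\tilde O(\sqrt\eta)$, equation (10) for the coordinate functions becomes
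$$p_n=\theta_0+\eta^2\sum_{j<n}V\big(p_j;M(p_j;a_j)\big)+\tilde O(\sqrt\eta).$$
The points $\zeta(n\eta^2)$ satisfy the same relation with error $O(\eta^2)$. Grönwall's inequality proves (a).

**Part (b).** By (a) and Grönwall's inequality, it suffices to show that
$$\int_0^tP\nabla^3\mathcal L\big[M(\cdot\,;a_{\lfloor s/\eta^2\rfloor})-\bar M(\cdot\,;\alpha)\big]\Big|_{\zeta^\alpha(s)}\,ds\longrightarrow0$$
uniformly for $t\le T$.

If $\alpha<\infty$, a round lasts time $O(\eta)$, during which $\zeta^\alpha$ moves by $O(\eta)$. The average $\frac1H\sum_{l<H}M(\zeta;\eta l)$ over a round converges to $\bar M(\zeta;\alpha)$ uniformly on compact sets, which gives the claim.

If $\alpha=\infty$, then for each fixed $a$ the fraction of steps with $a_j\le a$ tends to zero. The claim follows because $M(\zeta;a)\to\bar M(\zeta;\infty)$ as $a\to\infty$, uniformly on compact sets. ∎

## D Solving the Slow ODE

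### D.1 Proof of Theorem 3.2(b)

For $u=\theta/\|\theta\|\in\mathbb R^3$ and $\xi$ uniform on $\{\pm1\}$, let
$$\ell(\theta;\xi)=\tfrac12e^{-u_1}u_3^2+\xi u_3 .$$
On the circle $\Gamma_1=\{(\cos\varphi,\sin\varphi,0)\}$ we have $A=e^{-\cos\varphi}e_3e_3^\top$ and $\nabla\ell=\xi e_3$. So the assumptions hold, $\operatorname{tr}\Sigma\equiv1$, and $dA/d\varphi=\sin\varphi\,A$.

Start at $\varphi=\pi/2$. By (4), $d\varphi/d\tau=-\frac12\sin\varphi$, and hence $\operatorname{artanh}u_1=\tau/2$. For $\alpha=\infty$ we have $\langle A(u),\bar M\rangle=\frac K{2B}$. The first equation of (4) then gives
$$e^{4\tau}=1+K\beta(e^{4t}-1).$$
For $\alpha=0$, the same holds with $K$ replaced by $1$.

Let $\chi$ be a smooth function with $0\le\chi'\le1$ and $\chi'$ compactly supported, equal to the identity on a large interval containing $[0,\tau(T)/2]$. Then $f=\chi(\operatorname{artanh}u_1)$ is smooth and scale-invariant. Since $|\sin\varphi\cdot df/d\varphi|=\chi'$, we have $\Lambda_f=1$. Finally, $f(\zeta^\alpha(t))-f(\theta_0)=\tau/2$, so Theorem 3.1(b) gives the claim. ∎

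### D.2 Proof of Theorem 3.3

We use the continuous form of the equivalence between weight decay and an exponentially growing learning rate (Li and Arora, 2020).

The field $U(\zeta)=-\frac12P\nabla^3\mathcal L[\bar M(\zeta;0)]$ is homogeneous of degree $-3$, and $\bar M(\zeta;\infty)=K\bar M(\zeta;0)$. Thus $\zeta^0$ and $\zeta^\infty$ solve $\dot\zeta=-\zeta+cU(\zeta)$ with $c=1$ and $c=K$, respectively. Then $y=e^t\zeta$ solves $\dot y=ce^{4t}U(y)$. Let $Y$ solve $Y'=U(Y)$ with $Y(0)=\theta_0$. We obtain
$$e^t\zeta(t)=Y\big(c(e^{4t}-1)/4\big).$$
The first claim follows from $e^{4t_K}-1=K(e^{4t}-1)$.

Now let $\lambda=K\eta$. Multiplying the parameters by $K^{1/4}$ turns this run into one with learning rate and weight decay both equal to $\sqrt K\eta$. Step $t/\eta^2$ then corresponds to time $Kt$. The flow of $U$ from $K^{1/4}\theta_0$ is $s\mapsto K^{1/4}Y(s/K)$. By Theorem 3.1(b), the limiting direction is that of $Y((e^{4Kt}-1)/4)$, which is $u^0(Kt)$. ∎

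### D.3 Proof of Theorem 4.1

Each $w$ in (5) is nondecreasing and concave on $[0,\infty)$, with values in $[1,K]$. The range alone gives $G\ge1/K$.

For the upper bound, put $x_i=\mu_i/\mu_1$. Concavity and $w(0)\ge w(\mu_1)/K$ give
$$w(\mu_i)\ge w(\mu_1)\Big(\frac1K+\Big(1-\frac1K\Big)x_i\Big).$$
The first factor in (6) is at most $w(\mu_1)$. Hence
$$\frac1G\ge\frac1K+\Big(1-\frac1K\Big)\frac{\sum_ix_i^2}{\sum_ix_i}.$$

Let $c=2/(1+\sqrt m)$. Since $x_1=1$,
$$\sum_i(x_i^2-cx_i)\ge1-c-\frac{(m-1)c^2}4=0 .$$
Therefore
$$\frac1G\ge\frac1K+\Big(1-\frac1K\Big)c=\frac1{G^*}. \tag{13}$$
The right side is at least $\max\{1/K,c\}$, which gives the last inequality of the theorem. ∎

### D.4 Proof of Theorem 4.2

**Part (a).** Let $f=\chi(\log\tan^2\varphi)$, with $\chi$ a cutoff as in Appendix D.1. Put $\mu_i=\kappa_i+\gamma_i\sin^2\varphi$. We have $|df/d\varphi|\le2/|\sin\varphi\cos\varphi|$ and $d\mu_i/d\varphi=2\gamma_i\sin\varphi\cos\varphi$, so $\Lambda_f\le2\rho_{\max}$. Theorem 3.2(a) bounds the change of $f$ by $\rho_{\max}t+O(1)$, with a constant independent of $T$ once $\eta$ is small. Taking $\chi$ to be the identity on a large enough interval gives the bound for arbitrary rules.

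Now consider an oblivious rule or a solution $\zeta^\alpha$. Put $q=r^4$ and $w_i=w(\mu_i)$. Equation (4) becomes
$$\dot q=-4q+\frac2B\sum_iw_i\mu_i,\qquad\frac{d}{d\tau}\log\tan^2\varphi=-\frac{2\sum_iw_i\gamma_i}{\sum_iw_i\mu_i}=-\frac{\rho\,G}{1+\frac\rho2\sin^2\varphi}, \tag{14}$$
where $G$ is given by (6) with $d_i$ proportional to $\gamma_i$.

The sum $\sum_iw_i\mu_i$ lies between $\sum_i\kappa_i$ and $K\sum_i(\kappa_i+\gamma_i)$. So $q$ stays between two positive constants, $\tau$ is increasing, and $\tau=t+O(1)$. These constants depend on neither $t$ nor the rule.

By (14), the function $\log\tan^2\varphi-\rho\log\cos\varphi$ has $\tau$-derivative $-\rho G$. As $\varphi$ stays in $(0,\varphi_0]$, this function differs from $\log\mathcal R$ by a bounded amount. Thus
$$\log\mathcal R(\zeta(t))=-\rho\int_0^tG\,\dot\tau\,ds+O(1). \tag{15}$$
Theorem 4.1 now gives both bounds for the ODE. Theorem 3.1(a) transfers them to the iterates for small $\eta$, after doubling $C$.

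**Part (b).** For $\alpha\in\{0,\infty\}$, the function $w$ is constant. So $G\equiv1$, and (15) gives $\rho(\alpha)=\rho$.

Let $0<\alpha<\infty$. By (15), $\varphi\to0$. The quantity $\Omega(q,\varphi)=\frac1{2B}\sum_iw_i\mu_i$ is nonincreasing in $q$. Hence $q=\Omega(q,0)$ has a unique solution $q_*$, and
$$\frac d{dt}|q-q_*|\le-4|q-q_*|+4|\Omega(q_*,\varphi)-\Omega(q_*,0)|$$
almost everywhere. It follows that $q\to q_*$ and $\dot\tau\to1$. By (15),
$$\frac{\rho(\alpha)}\rho=\frac{\sum_iw_i\gamma_i}{\sum_i\gamma_i}\cdot\frac{\sum_i\kappa_i}{\sum_iw_i\kappa_i},\qquad w_i=1+(K-1)\psi(\omega\kappa_i),\qquad\omega=\frac{2\alpha}{\sqrt{q_*}}. \tag{16}$$
Every $\omega\in(0,\infty)$ occurs. Indeed, given $\omega$, define $w_i$ as in (16), and then set $q_*=\frac1{2B}\sum_iw_i\kappa_i$ and $\alpha=\omega\sqrt{q_*}/2$.

**Part (c).** Take $\kappa=(1,x,\dots,x)$, $\gamma=(0,1,0,\dots,0)$ and $\omega=x^{-1/2}$. As $x\to0$, we have $w_1\to K$ and $w_2\to1$. By (16),
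$$\frac{\rho(\alpha)}\rho=\frac{w_2\,(1+(m-1)x)}{w_1+(m-1)xw_2}\longrightarrow\frac1K .$$

**Part (d).** Take $\kappa=(1,x,\dots,x)$ with $x=1/(1+\sqrt m)$, and $\gamma=(1,0,\dots,0)$. Then $\sum_i\kappa_i=\sqrt m$, and (16) gives
$$\frac\rho{\rho(\alpha)}=\frac1{\sqrt m}+\Big(1-\frac1{\sqrt m}\Big)\frac{w_2}{w_1}.$$

Choose $\omega=2$. Since $\psi(2)\ge\frac12$ and $\psi(y)\le y/2$, we have $w_1\ge K/2$ and $w_2\le1+(K-1)x$. Also, $1/\sqrt m\le2x\le4(1-\frac1K)x$ because $K\ge2$. Comparing with (13), in which $c=2x$, we obtain
$$\frac\rho{\rho(\alpha)}\le\frac2K+6\Big(1-\frac1K\Big)x\le\frac3{G^*}.$$

If $m$ is fixed and $K\to\infty$, choose $\omega=K^{-1/2}$ instead. Since $\psi(y)\sim y/2$ as $y\to0$, we get $w_2/w_1\to x$ and hence $\rho(\alpha)/\rho\to(1+\sqrt m)/2$.

If $K$ is fixed and $m\to\infty$, choose $\omega=m^{1/4}$. Then $w_1\to K$ and $w_2\to1$, so $\rho(\alpha)/\rho\to K$.

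In both cases the limit equals that of $G^*$. ∎
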